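# On mean field glassy dynamics without a cut-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The off equilibrium equations of Franz and Mézard describe a particle in an infinite dimensional random potential with correlations $(\theta+b)^{1-\gamma}$ at squared distance $b$. The statics needs no cut-off $\theta$, and it was introduced for the sake of the dynamics. We ask what becomes of these equations when it is removed, in the long range case $0<\gamma<1$. At any temperature $T>0$ they have a unique global solution at $\theta=0$, approached on bounded time intervals at the optimal rate $\theta^{1-\gamma}$. When $\theta$ and $T$ both tend to zero, the particle does not move at all, even under a constant force. The second fact follows from a bound which holds at all times and temperatures and uses no Ansatz. Without the confining well, this bound shows that the mean square displacement of the undriven particle is $O(t^{2/(1+3\gamma)})$, which is subdiffusive for $\gamma>1/3$. It also shows that a force $F$ produces an asymptotic velocity $O(F^3)$.

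## 1. Introduction

A particle in a long range random potential is one of the simplest systems with continuous replica symmetry breaking. In infinite dimension its statics was solved for a potential which is rough down to arbitrarily small distances [2]. The dynamical theory, in equilibrium [3] and after a quench [1], works with a potential smoothed below a squared distance $\theta$. Franz and Mézard state that this cut-off is needed in dynamics. Indeed, without it the force has infinite variance and the integral of the memory kernel diverges.

We ask here what the cut-off really does. This looks like a question about short times, but the rough potential is scale invariant. Sending $\theta$ and $T$ to zero at a fixed time is therefore equivalent to taking a large time limit, and an answer requires some control of the aging dynamics.

The large time behaviour of this model was analysed by Cugliandolo and Le Doussal [4]. Horner [5] studied the driven particle and predicted creep and pinning. These works keep the cut-off and rely on scaling assumptions and numerics, as does recent work on the related mixed spherical models [6]. The rigorous theory concerns mainly spherical spin glasses with smooth covariance. It includes the derivation of the equations [7], their high temperature regime [8], an expansion of the response in non-crossing pairings [9], and the threshold energy of pure models [10]. In finite dimension, diffusions in rough potentials have been constructed in [11, 12, 13], and their slowness is due to activation over barriers. This mechanism is unavailable when the dimension is sent to infinity first. We know of no earlier construction of the mean field dynamics in a rough potential, and of no proof that it is subdiffusive or has zero linear mobility.

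We work with the infinite dimensional equations for a single particle, with $0<\gamma<1$, and obtain three results.

1) At $T>0$ the cut-off can be removed, with no renormalization. The response function then has a cusp at equal times.

2) At all times, the response carried by any ball of configuration space is at most a constant multiple of its marginal static value.

3) The motion is controlled by the length $\ell_0=(\theta+T^{2/(1-\gamma)})^{1/2}$, and it stops when $\ell_0\to0$. At fixed $\ell_0$ the same estimate gives the subdiffusion and mobility bounds stated in the abstract.

The third result goes against dimensional analysis, which suggests a mean square displacement of order $t^{2/(1+\gamma)}$ at $\theta=T=0$. That law does hold if one drops the memory term from the equations, as for a non potential random force. The freezing is thus an effect of the gradient structure.

Two of our tools have classical origins. We identify the response with the hitting probability of a jump process, a time inhomogeneous version of Kingman's regenerative phenomena [14]. We also use the idea of Cugliandolo, Dean and Kurchan [15] that entropy production bounds the violation of the fluctuation dissipation theorem. Their argument uses the finite dimensional Fokker–Planck equation. We prove a version directly from the mean field equations, in which the dissipation is bounded in terms of the correlation and response.

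Section 2 gives the equations and the precise statements. Section 3 introduces the jump process, and section 4 proves the bound on the response. Sections 5 and 6 treat short and long times. The dissipation inequality is proved in the appendix.

## 2. The model

A point $\phi\in\mathbb R^N$ starts at the origin and follows a Langevin dynamics at temperature $T\ge0$, with energy
$$
H=\frac\mu2|\phi|^2-F\sum_\alpha\phi_\alpha+V(\phi),\qquad \mu\ge0,\quad F\ge0 .
$$
The potential is centered and Gaussian, with
$$
\overline{(V(\phi)-V(\phi'))^2}=2N\big[f(|\phi-\phi'|^2/N)-f(0)\big],\qquad f(b)=\frac{(\theta+b)^{1-\gamma}}{2(1-\gamma)} .
$$
We assume $0<\gamma<1$ throughout. Let $C(t,s)$ be the correlation and $r(t,s)$ the response, with $r(t,s)=0$ for $t<s$. Put
$$
b(t,s)=C(t,t)+C(s,s)-2C(t,s),\qquad g(b)=-4f''(b)=2\gamma(\theta+b)^{-1-\gamma},
$$
$$
k(t,s)=g(b(t,s))\,r(t,s),\qquad D(t,s)=F^2+(\theta+b(t,s))^{-\gamma}. \tag{1}
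$$
When $F=0$, these are $k=-m$ and $D=2w$ in the notation of [1]. For $N=\infty$ and $t>t'$ the equations are
$$
\begin{aligned}
\partial_t r(t,t')&=-\mu r(t,t')-\int_0^t k(t,s)\,[r(t,t')-r(s,t')]\,ds,\\
\partial_t C(t,t')&=-\mu C(t,t')+\int_0^{t'}\!D(t,s)r(t',s)\,ds-\int_0^t\! k(t,s)\,[C(t,t')-C(s,t')]\,ds,\\
\tfrac12\tfrac{d}{dt}C(t,t)&=T-\mu C(t,t)+\int_0^{t}\!D(t,s)r(t,s)\,ds-\int_0^t\! k(t,s)\,[C(t,t)-C(s,t)]\,ds,
\end{aligned}\tag{2}
$$
with $r(t,t)=1$ and $C(0,0)=0$. We take (2) as our starting point. The force enters only through the term $F^2$ in $D$. An undriven particle started at mean square distance $C_0$ from the center of the well is also covered, since a shift of the origin turns it into the case $F^2=\mu^2C_0$.

We shall use the one time quantities
$$
\chi(t)=\int_0^t r(t,s)\,ds,\qquad e(t)=\int_0^t D(t,s)r(t,s)\,ds .
$$
The mean displacement along the force is $F\chi(t)$, and the energy is $\frac\mu2C(t,t)-e(t)$.

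It is convenient to integrate (2). For $s<t$ define
$$
K(t,s)=\mu+\int_0^s k(t,v)\,dv . \tag{3}
$$
The integrated equations are
$$
r(t,s)+\int_s^t r(t,u)K(u,s)\,du=1, \tag{4}
$$
$$
C(t,t')=2T\int r(t,u)r(t',u)\,du+\iint r(t,u)D(u,u')r(t',u')\,du\,du' . \tag{5}
$$
At $s=0$, equation (4) is the Ward identity $r(t,0)+\mu\chi(t)=1$ of [1].

To relate the two forms, regard kernels as operators on $L^2[0,t_f]$ for an arbitrary final time $t_f$. Call a kernel *causal* if it vanishes for $t<s$, and extend $K$ causally. Set
$$
Y=(1+K)^{-1}=1+R,\qquad \Sigma=2T+D,\qquad \Gamma=Y\Sigma Y^{\mathsf T}=2T+\Gamma^0 .
$$
Then (4) and (5) say that
$$
r(t,s)=1+\int_s^tR(u,s)\,du,\qquad C(t,t')=\int_0^t\!\!\int_0^{t'}\Gamma,\qquad\text{hence}\quad b(t,s)=\int_s^t\!\!\int_s^t\Gamma . \tag{6}
$$
For $\theta>0$, an integration by parts turns the first line of (2) into the resolvent identity $R+K+KR=0$. The other two lines are the equations for the covariance of the process $x$ defined by $(1+K)\dot x=\zeta$, where $\zeta$ is a Gaussian noise of covariance $\Sigma$. This is the single component Langevin equation of [1], and its covariance is (5).

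For any $\theta\ge0$, we call *solution* a continuous pair $(C,r)$, with $C$ a positive semidefinite kernel, which satisfies (4) and (5) with absolutely convergent integrals. Here $r$ is continuous on $\{0\le s\le t\}$. For $\theta>0$ there is a unique global solution $(C^\theta,r^\theta)$, as recalled in section 3.

The letter $A$ denotes constants which depend only on $\gamma$. The letters $M$ and $c$ denote positive constants which may also depend on $T,\mu,F,t_f$, but not on $\theta$. Their values may change from line to line.

**Theorem 1.** *Let $T>0$. At $\theta=0$ there is exactly one solution $(C^0,r^0)$. It exists for all times and satisfies (2) with absolutely convergent integrals. For $0<\theta\le1$,*
$$
\sup_{0\le s\le t\le t_f}\big(|C^\theta-C^0|+|r^\theta-r^0|\big)(t,s)\le M\theta^{1-\gamma},
$$
*and the exponent cannot be improved. For fixed $s>0$,*
$$
1-r^0(s+\tau,s)\sim\frac{(2T\tau)^{1-\gamma}}{2(1-\gamma)T^2}\qquad(\tau\to0). \tag{7}
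$$

In the next two theorems, $\theta\ge0$ and $T\ge0$ are arbitrary, but not both zero.

**Theorem 2.** *We have $0\le r\le1$, and for all $t,t'\ge0$ and $\ell>0$,*
$$
\int_0^t r(t,s)\,\mathbf 1\{\theta+b(s,t')\le\ell^2\}\,ds\le A\,\ell^{1+\gamma}. \tag{8}
$$

Define a length, a time and a number by
$$
\ell_0^2=\theta+T^{2/(1-\gamma)},\qquad t_0=\ell_0^{1+\gamma},\qquad
n(t)=1+\Big(\frac t{t_0}\Big)^{\frac{1+\gamma}{1+3\gamma}}+\Big(\ell_0^{2\gamma}F^2+\ell_0^{\gamma}\sqrt{\mu T}\Big)\frac t{t_0}.
$$

**Theorem 3.** *For every $t$, the interval $[0,t]$ can be cut into at most $A\,n(t)$ intervals such that $b(s,s')\le A\ell_0^2$ whenever $s$ and $s'$ lie in the same one. Moreover*
$$
\chi(t)\le A\,t_0\,n(t),\qquad C(t,t)\le F^2\chi(t)^2+A\,\ell_0^2\,n(t)^{2/(1+\gamma)} . \tag{9}
$$
*In particular:*

*(a) For fixed $t,\mu,F$, both $\chi(t)$ and $C(t,t)$ tend to $0$ as $(\theta,T)\to(0,0)$ in any manner.*

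*(b) If $\mu=F=0$, then $C(t,t)\le A\ell_0^2(1+t/t_0)^{2/(1+3\gamma)}$. Furthermore, let $\alpha<2\gamma/(1+3\gamma)$. The fraction of waiting times $t_w\in[0,t]$ for which $b(t_w+\tau,t_w)\le A\ell_0^2$ for all $\tau\le t^\alpha$ tends to $1$ as $t\to\infty$.*

*(c) If $\mu=0$, then $\limsup_{t\to\infty}F\chi(t)/t\le A\,\ell_0^{2\gamma}F^3$.*

For the Brownian potential $\gamma=1/2$ studied numerically in [1], (b) gives $C(t,t)=O(t^{4/5})$ at every temperature.

## 3. The response as a probability

Let $k\ge0$ be continuous on $\{0\le s\le t\}$. Consider a point which moves along the time axis towards $0$ with unit speed, and stops there. When it is at $u$, it jumps to an earlier position $v\in[0,u)$ at rate $k(u,v)\,dv$, and it is killed at rate $\mu$.

**Lemma 1.** *The solution $r(t,s)$ of (4) is the probability that this point, started at $t$, visits $s$. Hence $0\le r\le1$. For every nonempty closed set $S\subset[0,t_f]$,*
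$$
\sup_{t\le t_f}\int_S r(t,s)\,ds=\sup_{t\in S}\int_S r(t,s)\,ds . \tag{10}
$$

*Proof.* The total rate of events at $u$ is $\lambda(u)=K(u,u)$. Conditioning on the first event, the probability $p(t,s)$ of visiting $s$ satisfies
$$
p(t,s)=e^{-\int_s^t\lambda}+\int_s^t du\;e^{-\int_u^t\lambda}\int_s^u k(u,v)\,p(v,s)\,dv .
$$
This is the Duhamel form of the first line of (2). It is a linear Volterra equation, so $p=r$.

Since the speed is one, $\int_S r(t,s)\,ds$ is the mean time spent in $S$. The strong Markov property at the first entrance in $S$ gives (10). ∎

In this picture, (4) says that the point either visits $s$, or jumps over it, or is killed first. As $\theta\to0$ the rate $\lambda$ diverges, and this is the divergence which seems to call for a cut-off. But (4) involves only the rate $K(u,s)$ of jumps across $s$, to which very short jumps contribute little.

Lemma 1 also gives global existence for $\theta>0$. Write
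$$
(\theta+b)^{-\gamma}=c_\gamma\int_0^\infty\kappa^{\gamma-1}e^{-\kappa\theta}e^{-\kappa b}\,d\kappa . \tag{11}
$$
If $C$ is positive semidefinite, $b$ is a squared Hilbert distance. By Schoenberg's theorem [16] each kernel $e^{-\kappa b(t,s)}$ is then positive semidefinite, and so is $D$.

Now iterate, starting from $C=0$, $r=1$. Given $(C,r)$, form $k$ and $D$, solve the linear equation (4), and define a new $C$ by (5). Each step preserves $0\le r\le1$ and the positivity of $C$. Therefore $k,K,R,D$ stay uniformly bounded on $[0,t_f]$. By (6), the sup norm differences $\Delta_j(t)$ of successive iterates up to time $t$ satisfy $\Delta_{j+1}(t)\le \mathrm{const}\cdot\int_0^t\Delta_j$. The iteration thus converges, and the same estimate gives uniqueness.

We record one consequence of (5), valid for every solution, also at $\theta=0$. With $h=r(t,\cdot)-r(s,\cdot)$ and $s<t$,
$$
b(t,s)=2T\int h^2+\iint h\,D\,h\ \ge\ 2T\int_s^t r(t,u)^2\,du . \tag{12}
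$$

## 4. Comparison with the static solution

In the continuous part of the replica solution [1, 2], the susceptibility accumulated up to squared distance $b$ is
$$
g(b)^{-1/2}=(2\gamma)^{-1/2}(\theta+b)^{(1+\gamma)/2}.
$$
Theorem 2 says that the dynamics never exceeds this value by more than a constant factor. The proof uses no monotonicity of $b$, so the particle is allowed to return to regions it has already visited.

*Proof of Theorem 2 for $\theta>0$.* Call $m(t,t',\ell)$ the left side of (8). It vanishes if $\ell^2<\theta$. Hence
$$
\Theta=\sup\{m(t,t',\ell)\,\ell^{-1-\gamma}:\ t,t'\le t_f,\ \ell>0\}
$$
is finite. We bound it independently of $t_f$ and $\theta$.

Fix $t'$ and $\ell^2\ge\theta$. By (10) we may assume that $b(t,t')\le\ell^2$. Let $D_\ell$ be the part of (11) with $\ell^{-2}\le\kappa\le2\ell^{-2}$. Both $D_\ell$ and $D-D_\ell$ are positive semidefinite, and
$$
A^{-1}\ell^{-2\gamma}\,\mathbf 1\{\theta+b\le\ell^2\}\le D_\ell\le A\,\ell^{-2\gamma}e^{-(\theta+b)/\ell^2}.
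$$
Put $U(u)=\int r(u,s)D_\ell(s,t')\,ds$. The Cauchy–Schwarz inequality for the kernel $D_\ell$, together with (12), gives
$$
|U(t)-U(u)|^2\le D_\ell(t',t')\,b(t,u)\le A\,\ell^{-2\gamma}\,b(t,u). \tag{13}
$$

Let $J\ge2$ be an integer, and let $u\le t$ be the first time at which $\theta+b(u,t')\le J^2\ell^2$. By the triangle inequality $b(t,u)\le(J+1)^2\ell^2$. Each time $s<u$ belongs to a shell
$$
j^2\ell^2<\theta+b(s,t')\le(j+1)^2\ell^2
$$
with $j\ge J$. Consequently
$$
U(u)\le A\,\Theta\,\epsilon_J\,\ell^{1-\gamma},\qquad \epsilon_J=\sum_{j\ge J}(j+1)^{1+\gamma}e^{-j^2}.
$$
Combining this with (13),
$$
m(t,t',\ell)\le A\ell^{2\gamma}U(t)\le A\,(J+1+\Theta\epsilon_J)\,\ell^{1+\gamma}.
$$
Thus $\Theta\le A(J+1)+A\epsilon_J\Theta$, with $A$ independent of $J$. Choose $J$ so that $A\epsilon_J\le1/2$. ∎

The case $\theta=0$ will follow by passing to the limit in Theorem 1.

Three consequences of (8) will be used. Let $a(s)=(\theta+b(s,t'))^{(1+\gamma)/2}$. The measure $r(t,s)\,ds$ gives mass at most $\min(Az,\chi(t))$ to the set $\{a\le z\}$. Since $g=2\gamma a^{-2}$, integrating this distribution function with $t'=t$ gives, for $\beta>0$,
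$$
\int_0^t k(t,s)\,\mathbf 1\{b(t,s)\ge\beta\}\,ds\le A\,\beta^{-(1+\gamma)/2}. \tag{14}
$$
Next, $(\theta+b)^{-\gamma}=a^{-p}$ with $p=2\gamma/(1+\gamma)<1$. For every $t'$ we get
$$
\int r(t,s)\,a(s)^{-p}\,ds\le p\int_0^\infty z^{-p-1}\min(Az,\chi)\,dz\le A\chi^{1-p}.
$$
Taking $t'=t$, or integrating over $t'$ in (5), we obtain
$$
e(t)\le F^2\chi+A\,\chi^{\frac{1-\gamma}{1+\gamma}},\qquad C(t,t)\le 2T\chi+F^2\chi^2+A\,\chi^{\frac2{1+\gamma}}, \tag{15}
$$
where $\chi=\chi(t)$.

## 5. The short time regime: removing the cut-off

In this section $T>0$, and we prove Theorem 1.

**Bounds uniform in $\theta$.** We claim that there is $\tau_0>0$, depending only on $\gamma,T,\mu$, such that $r^\theta(t,s)\ge1/2$ whenever $0\le t-s\le\tau_0$.

Suppose that this inequality holds for $t-s\le\tau$ and $t\le t_f$. By continuity it does for some $\tau>0$. If $0<u-s\le\tau$ and $v\le s$, then (12) gives $b(u,v)\ge T(u-s)/2$. By (14),
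$$
K(u,s)\le\mu+A\,(T(u-s))^{-(1+\gamma)/2}.
$$
This singularity is integrable because $\gamma<1$. From (4) and $r\le1$ we get, for $t-s\le\tau$,
$$
1-r(t,s)\le\mu\tau+A\,T^{-(1+\gamma)/2}\tau^{(1-\gamma)/2}.
$$
Choose $\tau_0$ so that the right side is at most $1/4$ for $\tau\le\tau_0$. By uniform continuity, $\tau$ can then be increased up to $\tau_0$, which proves the claim.

It follows from (12) that on $[0,t_f]$
$$
|r|\le M,\qquad b(t,s)\ge c\,|t-s| . \tag{16}
$$
Any solution at $\theta=0$ also satisfies (16), with constants of its own. This follows from (12), continuity and $r(t,t)=1$.

Let $\mathcal W$ be the class of kernels on $[0,t_f]^2$ bounded by $M|t-s|^{-\gamma}$. It is closed under operator products. It also contains the resolvents of its causal elements, by the usual Neumann series. From (16) we get $|k(t,s)|\le M(t-s)^{-1-\gamma}$, and therefore
$$
K,\ D,\ R,\ \Gamma^0\in\mathcal W .
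$$
By (6),
$$
r(t,s)=1+O((t-s)^{1-\gamma}),\qquad b(t,s)=2T(t-s)\big[1+O((t-s)^{1-\gamma})\big]. \tag{17}
$$

**Comparison of two solutions.** Take two solutions satisfying (16), with cut-offs $0\le\theta'\le\theta\le1$, and denote their differences by $\delta$. Put
$$
\Delta(t)=\sup_{s<u\le t}\Big(|\delta r(u,s)|+\frac{|\delta b(u,s)|}{u-s}\Big).
$$
This is finite by (17), and nondecreasing. For $\tau=t-s>0$, definitions (1) and bounds (16) give
$$
\tau\,|\delta k(t,s)|+|\delta D(t,s)|\le M\tau^{-\gamma}\big[\Delta(t)+\min(1,\theta/\tau)\big].
$$
Integrating in (3) gives the same bound for $|\delta K(t,s)|$. Thus $Z=\delta K$ and $Z=\delta D$ satisfy
$$
|Z(t,s)|\le M\,\Delta(\max(t,s))\,|t-s|^{-\gamma}+w(t-s),\qquad w\ge0,\quad \int_{\mathbb R} w\le M\theta^{1-\gamma}. \tag{18}
$$

Labelling the two solutions by 1 and 2, we have
$$
\delta Y=-Y_1\,\delta K\,Y_2,\qquad \delta\Gamma=\delta Y\,\Sigma_1Y_1^{\mathsf T}+Y_2\,\delta D\,Y_1^{\mathsf T}+Y_2\Sigma_2\,\delta Y^{\mathsf T}.
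$$
In these products, evaluated at $(t,s)$, all intermediate times are at most $\max(t,s)$. The function $w$ is only convolved with integrable functions. Hence $\delta R$ and $\delta\Gamma$ also satisfy (18), with a new $w$. By (6),
$$
|\delta r(t,s)|\le M\int_s^t\frac{\Delta(u)\,du}{(u-s)^\gamma}+M\theta^{1-\gamma},\qquad
\frac{|\delta b(t,s)|}{t-s}\le\frac M{(t-s)^{\gamma}}\int_s^t\Delta(u)\,du+M\theta^{1-\gamma}.
$$
Fix $q>1/(1-\gamma)$. Hölder's inequality gives
$$
\Delta(t)^q\le M\int_0^t\Delta^q+M\theta^{q(1-\gamma)}.
$$
By Gronwall's lemma, $\Delta(t_f)\le M\theta^{1-\gamma}$.

Since $2C(t,s)=b(t,0)+b(s,0)-b(t,s)$, this also bounds $\delta C$. Taking $\theta=\theta'=0$ proves uniqueness. Taking $\theta,\theta'>0$ shows that $(C^\theta,r^\theta)$ converges at the stated rate. The limit satisfies (4) and (5) by dominated convergence.

**The differential equations.** By (6), $C^\theta$ is Lipschitz, uniformly in $\theta$. Also, for $t'<s<t$,
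$$
|r(t,t')-r(s,t')|\le M(t-s)(t-t')^{-\gamma}.
$$
In each line of (2), the bracket multiplying $k(t,s)$ therefore reduces its singularity at $s=t$ to $(t-s)^{-\gamma}$. The right side of the first line is $O((t-t')^{-\gamma})$, and those of the other two are bounded. We integrate (2) in $t$ and pass to the limit by dominated convergence. The limiting right sides are continuous for $t>t'$, by the same bounds. Hence (2) holds at $\theta=0$.

**The cusp.** At $\theta=0$, and for fixed $s>0$, (17) gives
$$
K(u,s)\sim2(2T)^{-1-\gamma}(u-s)^{-\gamma}\qquad(u\downarrow s).
$$
Inserting this in (4) proves (7).

For $\theta>0$, on the other hand, (16) gives $K\le M\theta^{-\gamma}$. Thus $1-r^\theta(s+\tau,s)\le M\theta^{-\gamma}\tau$. At $\tau=\epsilon\theta$ we find
$$
r^\theta-r^0\ge(c\,\epsilon^{1-\gamma}-M\epsilon)\,\theta^{1-\gamma}.
$$
The prefactor is positive for small $\epsilon$, so the rate is optimal. ∎

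## 6. The long time regime: slow motion and freezing

The remaining ingredient is a bound on the violation of the fluctuation dissipation relation $Tr(t,s)=-\frac12\partial_sb(t,s)$. It is proved in the appendix.

**Lemma 2.** *Let $\theta>0$, $T\ge0$ and $t_f>0$. There is a continuous function $v\ge0$ on $[0,t_f]$ such that*
$$
\Big|\tfrac12\partial_sb(t,s)+Tr(t,s)\Big|\le v(s)\sqrt{b(t,s)}\quad(s<t\le t_f),\qquad
\int_0^{t_f}v^2\le e(t_f)+\frac{\mu Tt_f}4 . \tag{19}
$$

At $T=0$, $v$ is the speed of the particle. At $T>0$, it measures the irreversible part of the motion.

*Proof of Theorem 3.* Suppose first that $\theta>0$, and apply Lemma 2 with $t_f=t$. Cut $[0,t]$ into
$$
\nu\le1+\ell_0^{-1}\int_0^tv
$$
intervals, on each of which $\int v\le\ell_0$.

Consider one of these intervals, and let $B=b(t_1,s_1)$, with $s_1\le t_1$, be the largest value of $b$ on it. Integrate the first inequality of (19) over $s\in[s_1,t_1]$, with first argument $t_1$. Using (8) and $T\le\ell_0^{1-\gamma}$, we get
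$$
\frac B2\le T\int_{s_1}^{t_1}r(t_1,s)\,ds+\ell_0\sqrt B\le A\,\ell_0^{1-\gamma}(\ell_0^2+B)^{(1+\gamma)/2}+\ell_0\sqrt B .
$$
The right side is sublinear in $B/\ell_0^2$, so $B\le A\ell_0^2$.

Each interval is therefore contained in a ball of radius $A\ell_0$. By (8), it contributes at most $At_0$ to $\chi(t)$. Hence
$$
\chi(t)\le A\,t_0\,\nu . \tag{20}
$$

We now close the estimate. The number $\nu$ is bounded through the dissipation, the dissipation is bounded through $\chi$ by (15), and $\chi$ is bounded through $\nu$ by (20). Explicitly, Cauchy–Schwarz and (19) give
$$
\nu\le1+\ell_0^{-1}\big[t\,(e(t)+\mu Tt/4)\big]^{1/2}.
$$
With $\tau=t/t_0$, (15) and (20) turn this into
$$
\nu\le1+A\Big[\big(\tau\,\nu^{\frac{1-\gamma}{1+\gamma}}\big)^{1/2}+\big(\ell_0^{2\gamma}F^2\,\tau\nu\big)^{1/2}+\ell_0^\gamma\sqrt{\mu T}\,\tau\Big].
$$
One of the four terms on the right is at least $\nu/4$. Solving for $\nu$ in each case gives $\nu\le A\,n(t)$. The bounds (9) follow from (20) and (15), since $Tt_0\le\ell_0^2$.

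If $\theta=0$ and $T>0$, let $\theta\downarrow0$ and use Theorem 1. The number of intervals stays bounded, so their endpoints converge along a subsequence.

For (a), note that
$$
t_0\,n(t)=\ell_0^{1+\gamma}+(\ell_0^{2\gamma}t)^{\frac{1+\gamma}{1+3\gamma}}+\big(\ell_0^{2\gamma}F^2+\ell_0^\gamma\sqrt{\mu T}\big)t
$$
tends to $0$ with $\ell_0$, and that $\ell_0^2n^{2/(1+\gamma)}=(t_0n)^{2/(1+\gamma)}$. The same formula gives (c) and the first part of (b).

For the second part of (b), the condition can fail only if $t_w$ lies within $t^\alpha$ of the right end of one of the intervals. These waiting times have total length at most $A\,n(t)\,t^\alpha=o(t)$. ∎

## Conclusions

For the infinite dimensional particle with $0<\gamma<1$, the cut-off and the temperature can replace each other. Either one gives a well defined dynamics, and our large time bounds for the free or driven particle depend on them only through $\ell_0$. When both are removed, the particle stays where it started. At every temperature the free particle is caged, for most waiting times, during a time which grows as a power of its age, and its linear mobility is zero.

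Several questions remain open. We have worked with the $N=\infty$ equations, and have not shown that the solution at $\theta=0$ is the large $N$ limit of the rough diffusions of [11, 12]. Our large time exponents are upper bounds, and we do not claim that they are sharp. In particular, we do not obtain subdiffusion for $\gamma\le1/3$, and the bound $O(F^3)$ is weaker than the threshold force predicted by Horner [5]. Finally, our results do not decide whether the hierarchical solution of [1] is reached. The identity (26) below contains a nonnegative term which we have simply discarded, and a lower bound on it would be a natural next step.

## Appendix A

We prove Lemma 2. The guiding idea is that entropy production compares a trajectory with its time reversal [17]. We therefore introduce the response associated with the reversed trajectory and compare it with $r$.

Throughout, $\theta>0$, all times lie in $[0,t_f]$, $e=e(t_f)$ and $b_f=b(t_f,0)$.

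**A trace.** Consider operators $X=x+X^0$, where $x$ is a real number and the kernel $X^0$ extends continuously to each of the two closed triangles $t\ge s$ and $t\le s$. The product of two such kernels is continuous. These operators form an algebra, which contains the inverse of any invertible element with $x\ne0$. Define
$$
\operatorname{Tr}X=\frac12\int\big[X^0(t,t^-)+X^0(t,t^+)\big]\,dt ,
$$
so that $\operatorname{Tr}1=0$. This functional is linear, cyclic and invariant under transposition.

To each $X$ associate the primitive
$$
P_X(t,s)=\frac x2\operatorname{sgn}(t-s)+\int_s^tX^0(u,s)\,du .
$$
By (6), $P_Y=r-\frac12$ and $P_\Gamma=y$, where $y(t,s)=-\frac12\partial_sb(t,s)$. Set
$$
[P,Q]=\iint g(b(t,s))\,P(t,s)\,Q(s,t)\,dt\,ds,
$$
$$
\mathcal B(P)=\int\big[D(t_f,s)P(t_f,s)-D(0,s)P(0,s)\big]\,ds .
$$
The form $[\cdot,\cdot]$ is symmetric. We have $\partial_tD(t,s)=g(b(t,s))\,y(s,t)$, $\partial_sK(t,s)=k(t,s)$ and $K(t,0)=\mu$. Integration by parts therefore gives
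$$
\operatorname{Tr}(DX)=\mathcal B(P_X)-[y,P_X],\qquad
\operatorname{Tr}(KX)=-\mu\int P_X(0,s)\,ds-[r,P_X]. \tag{21}
$$
In the second formula, the boundary term on the diagonal cancels $x\operatorname{Tr}K$. The right side of the first is unchanged if a constant is added to $P_X$. Since $R=-K$ on the diagonal,
$$
\operatorname{Tr}Y=-\tfrac12\big(\mu t_f+[r,1]\big). \tag{22}
$$

**Energy balance.** Take the trace of $(1+K)\Gamma=\Sigma Y^{\mathsf T}$. By (21),
$$
\operatorname{Tr}(K\Gamma)=\frac{\mu b_f}2-[r,y],\qquad \operatorname{Tr}(DY)=e-[y,r].
$$
Hence
$$
\operatorname{Tr}\Gamma=2T\operatorname{Tr}Y+e-\frac{\mu b_f}2 . \tag{23}
$$

If $T=0$, then $\Gamma$ is a continuous positive semidefinite kernel, and we take $v(s)^2=\Gamma(s,s)$. Cauchy–Schwarz gives $|y(t,s)|\le v(s)\sqrt{b(t,s)}$, and (23) gives $\int v^2\le e$. This proves the lemma in that case. From now on $T>0$.

**The reversed response.** We use the Gohberg–Krein factorization [18]: if $S$ is a continuous symmetric kernel and $1+S$ is positive and invertible, then $1+S=ZZ^{\mathsf T}$, where the kernel of $Z-1$ vanishes for $t>s$ and is continuous on $t\le s$.

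Apply it to $\Gamma/2T=Z_1Z_1^{\mathsf T}$ and $\Sigma/2T=Z_2Z_2^{\mathsf T}$, and put $Y'=Z_1Z_2^{-1}=1+R'$. Then $R'$ vanishes for $t>s$, and
$$
\Gamma=Y\Sigma Y^{\mathsf T}=Y'\Sigma Y'^{\mathsf T}. \tag{24}
$$

We claim that $\operatorname{Tr}Y'=\operatorname{Tr}Y$. For Hilbert–Schmidt operators $S_1,S_2$, the Carleman determinant satisfies [19]
$$
{\det}_2\big((1+S_1)(1+S_2)\big)={\det}_2(1+S_1)\,{\det}_2(1+S_2)\,e^{-\operatorname{Tr}(S_1S_2)},
$$
and $\det_2(1+S)=1$ when $S$ is a Volterra operator. So $X\mapsto\det_2(X)\,e^{\operatorname{Tr}X}$ is multiplicative on the elements of our algebra with $x=1$. Applying it to (24) divided by $2T$ gives $e^{2\operatorname{Tr}Y}=e^{2\operatorname{Tr}Y'}$, which is the claim.

Let $r'(t,s)=1+\int_t^sR'(u,s)\,du$ for $t<s$, and $r'=0$ for $t>s$. Then $P_{Y'}=\frac12-r'$. Put $\chi'=\int r'(0,s)\,ds$. By (24),
$$
b_f\ge2T\int r'(0,s)^2\,ds\ge\frac{2T\chi'^2}{t_f},
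$$
and therefore
$$
T\chi'\le\frac{b_f}2+\frac{Tt_f}4 . \tag{25}
$$

**The function $v$.** Let $\mathcal H$ be $L^2[0,t_f]$ with the scalar product $(h,h')=\int h\,\Gamma h'$. The vectors $x_t=\mathbf 1_{[0,t]}$ satisfy $\|x_t-x_s\|^2=b(t,s)$. Put
$$
X=\Gamma-T(Y+Y'),\qquad P=P_X=y-T(r-r').
$$
The operator $X$ has no identity part. Define
$$
u_s=\Gamma^{-1}X(\cdot,s)\in\mathcal H,\qquad v(s)=\|u_s\| .
$$
The map $s\mapsto u_s$ is continuous, and $(u_s,x_t-x_s)=P(t,s)$. For $t>s$ we have $P=y-Tr$. The first inequality of (19) is therefore Cauchy–Schwarz in $\mathcal H$.

**The dissipation identity.** The Gram kernel $G(t,s)=(u_t,u_s)$ is $X^{\mathsf T}\Gamma^{-1}X$. We expand $\operatorname{Tr}(\Sigma G)=\operatorname{Tr}(X\Sigma X^{\mathsf T}\Gamma^{-1})$, using (24), $\Sigma Y^{\mathsf T}\Gamma^{-1}=1+K$ and $\operatorname{Tr}1=0$:
$$
\operatorname{Tr}(\Sigma G)=\operatorname{Tr}(\Sigma\Gamma)-2T\operatorname{Tr}\big(\Sigma(Y+Y')\big)+2T^2\operatorname{Tr}\big((1+K)Y'\big).
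$$
By (21)–(23) and $\operatorname{Tr}Y'=\operatorname{Tr}Y$, the three traces are
$$
\begin{aligned}
\operatorname{Tr}(\Sigma\Gamma)&=4T^2\operatorname{Tr}Y+2T(e-\mu b_f/2)+\mathcal B(y)-[y,y],\\
\operatorname{Tr}\big(\Sigma(Y+Y')\big)&=4T\operatorname{Tr}Y+\mathcal B(r-r')-[y,r-r'],\\
\operatorname{Tr}\big((1+K)Y'\big)&=2\operatorname{Tr}Y+\mu\chi'+[r,r'].
\end{aligned}
$$
The terms in $\operatorname{Tr}Y$ cancel. Since $[r,r]=[r',r']=0$, the brackets add up to $-[P,P]$. The boundary terms add up to $2\mathcal B(P)-\mathcal B(y)$. As $\operatorname{Tr}(\Sigma G)=2T\int v^2+\operatorname{Tr}(DG)$, we obtain
$$
\int_0^{t_f}v^2+\frac{\mathcal Q}{2T}=e-\frac{\mu b_f}2+\mu T\chi', \tag{26}
$$
where
$$
\mathcal Q=\operatorname{Tr}(DG)+[P,P]-2\mathcal B(P)+\mathcal B(y).
$$

**Positivity of $\mathcal Q$.** Let $\tilde f(b)=f(b)-f(0)+F^2b/2$. Then $2\tilde f'(b(t,s))=D(t,s)$ and $4\tilde f''=-g$. Since $\tilde f'$ is completely monotone, Schoenberg's theorem provides a centered Gaussian field $\mathcal V$ on $\mathcal H$ with
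$$
\mathbb E\big(\mathcal V(x)-\mathcal V(x')\big)^2=2\tilde f(\|x-x'\|^2).
$$
It has mean square directional derivatives, because $\theta>0$. Set
$$
W_1=\int_0^{t_f}\partial_{u_s}\mathcal V(x_s)\,ds,\qquad W_2=\mathcal V(x_{t_f})-\mathcal V(x_0).
$$
Differentiating the covariance gives
$$
\mathbb E\big[\partial_{u_t}\mathcal V(x_t)\,\partial_{u_s}\mathcal V(x_s)\big]=D(t,s)G(t,s)+g(b(t,s))P(t,s)P(s,t),
$$
$$
\mathbb E\big[W_2\,\partial_{u_s}\mathcal V(x_s)\big]=D(t_f,s)P(t_f,s)-D(0,s)P(0,s).
$$
Also $\mathbb E W_2^2=2\tilde f(b_f)=\mathcal B(y)$. Hence $\mathcal Q=\mathbb E(W_1-W_2)^2\ge0$.

The second inequality of (19) now follows from (26) and (25). ∎

## References

[1] S. Franz and M. Mézard, *On mean field glassy dynamics out of equilibrium*, Physica A **210** (1994) 48; cond-mat/9403004.

[2] M. Mézard and G. Parisi, J. Phys. I France **1** (1991) 809; **2** (1992) 2231.

[3] H. Kinzelbach and H. Horner, J. Phys. I France **3** (1993) 1329 and 1901.

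[4] L. F. Cugliandolo and P. Le Doussal, *Large time nonequilibrium dynamics of a particle in a random potential*, Phys. Rev. E **53** (1996) 1525.

[5] H. Horner, *Drift, creep and pinning of a particle in a correlated random potential*, Z. Phys. B **100** (1996) 243.

[6] J. Lang, V. Citro, L. Leuzzi and F. Ricci-Tersenghi, *Aging phase diagram and exact asymptotic energies of mixed spherical spin glasses*, arXiv:2608.20623.

[7] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields **136** (2006) 619.

[8] A. Dembo, A. Guionnet and C. Mazza, J. Stat. Phys. **126** (2007) 781.

[9] A. Guionnet and C. Mazza, Probab. Theory Relat. Fields **131** (2005) 493.

[10] M. Sellke, *The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses*, arXiv:2305.07956.

[11] T. Brox, *A one-dimensional diffusion process in a Wiener medium*, Ann. Probab. **14** (1986) 1206.

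[12] H. Tanaka, *Recurrence of a diffusion process in a multidimensional Brownian environment*, Proc. Japan Acad. Ser. A **69** (1993) 377.

[13] Y. Hu, K. Lê and L. Mytnik, *Stochastic differential equation for Brox diffusion*, Stochastic Process. Appl. **127** (2017) 2281.

[14] J. F. C. Kingman, *Regenerative Phenomena*, Wiley (1972).

[15] L. F. Cugliandolo, D. S. Dean and J. Kurchan, *Fluctuation-dissipation theorems and entropy production in relaxational systems*, Phys. Rev. Lett. **79** (1997) 2168.

[16] I. J. Schoenberg, *Metric spaces and completely monotone functions*, Ann. Math. **39** (1938) 811.

[17] J. L. Lebowitz and H. Spohn, J. Stat. Phys. **95** (1999) 333; C. Maes, J. Stat. Phys. **95** (1999) 367.

[18] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*, AMS (1970), chapter IV.

[19] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS (2005), chapter 9.
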